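# The CaCu Step Accelerates in Ravines: a Transition at α = 3/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CaCu step of Tupitsa (2025) is a gradient step whose stepsize is the smaller of two numbers: $4\alpha/3$ times the inverse directional curvature, and the cubic cap $1/\sqrt{H\|\nabla f\|}$. Its known guarantees reduce to those of gradient descent once the Hessian has a large eigenvalue $L$. We determine its actual speed on functions with Lipschitz Hessian and one such eigenvalue, convex or not, in any dimension. For every $\alpha<3/4$, after a single random perturbation of the starting point, it finds an $\varepsilon$-stationary point in $\mathcal O(L^{1/2}H^{1/4}\Delta\,\varepsilon^{-7/4})$ iterations with high probability, where $\Delta$ is the initial gap. This bound is tight. For every $\alpha\ge3/4$ the method can need order $L\Delta\varepsilon^{-2}$ iterations. In the convex case the rate improves from $k^{-1}$ to $k^{-4/3}$. In a Rosenbrock valley of stiffness $\Lambda$ the method takes $\Theta(\Lambda^{3/4})$ iterations.

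## 1 Introduction

We study the minimization of a twice differentiable $f:\mathbb R^d\to\mathbb R$ by the iteration

$$
x^{k+1}=x^k-t(x^k)\nabla f(x^k),\qquad t(x)=\min\left\{\frac{4\alpha}{3|\kappa(x)|},\ \frac1{\sqrt{H\|\nabla f(x)\|}}\right\}. \tag{1}
$$

Here $\alpha\in(0,1)$, $H>0$, and $\kappa=\langle\nabla f,\nabla^2f\,\nabla f\rangle/\|\nabla f\|^2$ is the curvature along the gradient.

### 1.1 Motivation

Iteration (1) is the step produced by the certificate of Tupitsa (2025, Section 3), with the estimate $H$ held fixed. The method CaCuAdGD of that paper is its adaptive version.

When the second term in the minimum is active, a step gains order $\|\nabla f\|^{3/2}/\sqrt H$, as a cubic Newton step does. Otherwise the guaranteed gain is of order $\alpha(1-\alpha)\|\nabla f\|^2/|\kappa|$, as for gradient descent. A single stiff direction therefore seems to cancel the benefit of Hessian smoothness.

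The second guarantee is best at $\alpha=1/2$ and shows nothing special at $3/4$. Yet Tupitsa recommends, on empirical grounds, values a little below $3/4$. We ask:

> ***How fast is the CaCu step when there is a stiff direction, and does anything happen at α = 3/4?***

Below $3/4$, the direction of the gradient moves chaotically and returns again and again to the narrow set where the cubic cap is active. The resulting complexity is the geometric mean of those of gradient descent and cubic Newton. Above $3/4$ this mechanism disappears.

### 1.2 Related works

**Curvature-Scaled Gradient Steps.** The cap in (1) is the rescaled gradient step of Wilson et al. (2019). Their fast rates, like those of Tupitsa (2025), need the directional curvature to be $\mathcal O(\|\nabla f\|^{1/2})$. Without this, the global bounds for Cauchy points of cubic models (Cartis et al., 2011) and for Hessian-aware scalings (Smee et al., 2025) have the gradient-descent order $\varepsilon^{-2}$. We know of no better bound for (1) in the presence of a stiff direction.

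**Relaxed Steepest Descent.** On quadratics, the uncapped step is $4\alpha/3$ times the exact line-search step. The study of the normalized gradient as a dynamical system goes back to Akaike (1959); see also Pronzato et al. (2000). Speedups and chaos under relaxation were observed numerically (Raydan and Svaiter, 2002; van den Doel and Ascher, 2012). He et al. (2025) show that a worst-case orbit of the related Polyak step is unstable. These works do not prove an accelerated complexity bound.

**Designed Acceleration.** The order $\varepsilon^{-7/4}$ is attained, in some cases up to logarithms, with momentum (Carmon et al., 2017; Li and Lin, 2023) and with constructed stepsize schedules (Liu et al., 2026; He and Jiang, 2026). Those results need no spectral gap. Random arcsine stepsizes accelerate quadratic and separable problems (Kalousek, 2017; Altschuler and Parrilo, 2024). Deliberately alternating short and long steps can exploit a gap or a ravine more efficiently still (Oymak, 2021; Davis et al., 2024). Our result is a sharp analysis of an existing rule, which has no memory or schedule and draws no random numbers while it runs. It is not a new oracle bound.

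**Expanding Maps.** The map (4) below is a generalized Boole transformation (see Letac, 1977). Inducing, bounded distortion and invariant cones are standard tools of hyperbolic dynamics; for the first two, see Young (1999). We prove all the estimates that we use.

### 1.3 Our Contribution

- **Frequency of Cubic-Model Decrease.** Let $\delta^2$ be the ratio of $\sqrt{H\|\nabla f\|}$ to the large eigenvalue. The one-step analysis gives one cubic-model decrease per $\delta^{-2}$ iterations. For $\alpha<3/4$ we prove that the true number is of order $\delta^{-1}$ (Theorem 4.1). The bound is two-sided, non-asymptotic and dimension-free.
- **Accelerated Rates.** We deduce the complexity $\varepsilon^{-7/4}$ for stationarity and $\varepsilon^{-3/4}$ for convex minimization (Corollaries 4.3 and 4.4).
- **Sharp Threshold.** The conclusion fails for every $\alpha\ge3/4$ (Proposition 4.5 and Example 4.6).
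- **Curved Ravines.** The stiff direction may rotate along the trajectory. For Rosenbrock's function we obtain the exact exponent $3/4$ in the stiffness (Example 4.7).

## 2 Notation and Main Assumptions

Put $\omega=4\alpha/3$. For $\omega<1$, also put $\rho=1-\omega$ and $z=\sqrt{\omega/\rho}$. Unless stated otherwise, the positive constants $c,C$, and those hidden in $\mathcal O$ and $\asymp$, depend only on $\alpha$.

At a point $x$, write $g=\nabla f(x)$ and $A=\nabla^2f(x)$, and let $\lambda$ be the largest eigenvalue of $A$. If it is simple, let $v$ be a unit eigenvector and set

$$
\Pi=I-vv^\top,\qquad p=\langle g,v\rangle,\qquad q=\Pi g,\qquad u=p/\|q\|.
$$

Thus $u$ compares the gradient across the ravine with the gradient along it. A superscript $+$ denotes the value at the next iterate.

**Definition 2.1 (Ravine point).** Fix $\eta\in(0,1)$. A point $x$ with $g\ne0$ is a *ravine point* if:

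1. $\lambda\ge\eta^{-1}\sqrt{H\|g\|}$;
2. all other eigenvalues of $A$ have absolute value at most $\eta\sqrt{H\|g\|}$;
3. $f$ is $C^3$ with $\|\nabla^3f\|\le\eta H$ on the ball of radius $\eta^{-1/4}\sqrt{\|g\|/H}$ around $x$.

At such a point we set $\delta(x)=(H\|g\|)^{1/4}\lambda^{-1/2}\le\sqrt\eta$.

Condition 2 is Tupitsa's vanishing curvature bound, imposed on all eigenvalues but one. Condition 3 holds if $f\in C^3$ and $H$ is at least $1/\eta$ times the Lipschitz constant of the Hessian. The number $\eta$ will be a small constant depending only on $\alpha$.

**Definition 2.2 (Floor point).** For $\alpha<3/4$, a point is a *floor point* if $\lambda$ is simple, $q\neq0$ and $|u|\le1+2z$.

**Assumption 2.3 (Starting point).** The point $\bar x$ is both a ravine point and a floor point. For some $\sigma\in(0,1]$,

$$
x^0=\bar x+\xi\,\frac{\|\nabla f(\bar x)\|}{\lambda(\bar x)}\,v(\bar x),\qquad \xi\text{ uniform on }[-\sigma,\sigma].
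$$

The scalar $\xi$ is the only randomness. Our bounds depend on $\sigma$ logarithmically.

## 3 Descent Analysis

The stepsize satisfies $t|\kappa|\le\omega<4/3$ and $Ht^2\|g\|\le1$. If $\|\nabla^3f\|\le\eta H$ along the step, Taylor's formula therefore gives

$$
\tfrac16\,t\|g\|^2\le f(x)-f(x^+)\le\tfrac{11}6\,t\|g\|^2. \tag{2}
$$

Call a step *capped* if $t=(H\|g\|)^{-1/2}$. A capped step gains order $\|g\|^{3/2}/\sqrt H$. A step with $t\asymp1/\lambda$ gains only a fraction $\delta^2$ of this amount.

To see how often each occurs, consider the model $f(x)=\frac\lambda2x_1^2-Gx_2$, with $\delta=(HG)^{1/4}\lambda^{-1/2}$ small and $|u|\le1/\delta$.

*Case I (capped step).* This happens when $|u|$ is at most about $\sqrt\omega\,\delta$, and then

$$
u^+\approx-\delta^{-2}u. \tag{3}
$$

*Case II (uncapped step).* Here $t\lambda=\omega(1+u^{-2})$, so

$$
u^+=T(u):=(1-\omega)u-\frac\omega u. \tag{4}
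$$

For $\omega>1$, the map $T$ keeps $|u|$ away from zero. For $\omega=1$ it has period two. For $\omega<1$ it uniformly expands the angle $\arctan u$, so one expects Case I about once in $1/\delta$ iterations.

The cap has a second role. If the ravine has positive curvature along its floor, the uncapped map acquires critical points near $u=0$. Under condition 2 these lie inside the capped region, where the map is replaced by the expanding branch (3).

This discussion is only a guide. For a nonlinear $f$, all parameters of the map drift with the trajectory, and the resulting errors accumulate. The proof cuts the trajectory into epochs, each gaining one cubic-model decrease. It shows that an epoch distorts probabilities by only a constant factor, and exponential tail bounds absorb these factors.

## 4 First-Order Method

### 4.1 Below the Threshold

**Theorem 4.1.** *For every $\alpha\in(0,3/4)$ there are $\eta,c,C>0$ with the following property. Let Assumption 2.3 hold. Almost surely there are indices $k_0<k_1<\cdots$, with $k_0\le C$, that continue until the first $j$, if any, for which $x^{k_j}$ is not a ravine point. Every $x^{k_j}$ is a floor point, $f(x^k)$ decreases as long as the indices continue, and:*

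*(i) for consecutive indices,*

$$
c\,\frac{\|\nabla f(x^{k_j})\|^{3/2}}{\sqrt H}\le f(x^{k_j})-f(x^{k_{j+1}})\le C\,\frac{\|\nabla f(x^{k_j})\|^{3/2}}{\sqrt H};
$$

*(ii) for $\beta\in(0,1)$ and $\ell=\log\frac2{\sigma\beta}$, with probability at least $1-\beta$,*

$$
cM-C\ell\ \le\ \sum_{j<M}\delta(x^{k_j})\,(k_{j+1}-k_j)\ \le\ C(M+\ell)
$$

*simultaneously for all $M$ such that $k_M$ is defined.*

**Remark 4.2.** Reaching the floor is cheap. At a ravine point that is not a floor point, $t\lambda=\omega\|g\|^2/p^2+\mathcal O(\eta)$. Hence, for small $\eta$,

$$
\|g^+\|^2=\big(\rho^2+\omega^2u^{-2}+\mathcal O(\eta)\big)\|g\|^2\le\rho\|g\|^2.
$$

So within the ravine the gradient contracts geometrically until a floor point appears. The perturbation can be applied there.

In the next two corollaries, $\alpha<3/4$, $\eta$ and $\ell$ are as in Theorem 4.1, and Assumption 2.3 holds with $\bar x$ not yet $\varepsilon$-accurate. We put $f_\star=\inf f$. We assume that the starting segment lies in $\mathcal L=\{f\le f_\star+\Delta\}$, and that $\lambda\le L$ on $\mathcal L$.

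**Corollary 4.3 (Stationary points).** *Suppose that every floor point in $\mathcal L$ with $\|\nabla f\|>\varepsilon$ is a ravine point. With probability at least $1-\beta$, we have $\|\nabla f(x^k)\|\le\varepsilon$ for some*

$$
k\le C\,\frac{L^{1/2}H^{1/4}\Delta}{\varepsilon^{7/4}}+C\,\frac{L^{1/2}\,\ell}{(H\varepsilon)^{1/4}}.
$$

**Corollary 4.4 (Convex case).** *Let $f$ be convex, and let $\mathcal L$ lie within distance $D$ of a minimizer. Suppose that every floor point in $\mathcal L$ with $f-f_\star>\varepsilon$ is a ravine point. With probability at least $1-\beta$, we have $f(x^k)-f_\star\le\varepsilon$ for some*

$$
k\le C\,\frac{L^{1/2}H^{1/4}D^{7/4}}{\varepsilon^{3/4}}+C\,\frac{L^{1/2}D^{1/4}\,\ell}{(H\varepsilon)^{1/4}}.
$$

The leading term replaces the term $LD^2/\varepsilon$ in the bound of Tupitsa (2025).

### 4.2 At and Above the Threshold

**Proposition 4.5.** *Let $\alpha\in(3/4,1)$ and $a\in(0,1)$. There are $\eta,C>0$, depending on $\alpha$ and $a$, with the following property. If $a\le|u(x^0)|\le1/a$ and $x^0,\dots,x^k$ are ravine points, then*

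$$
C^{-1}\le|u(x^{k+1})|\le C,\qquad t(x^k)\le C/\lambda(x^k).
$$

*For $\alpha=3/4$, the same holds for the model of Section 3.*

**Example 4.6 (Tightness).** Let $f(x)=\frac L2x_1^2+h(x_2)$. Take $h'=-2\varepsilon$ up to $x_2=\Delta/(8\varepsilon)$, let $h'$ rise smoothly to zero over the next interval of that length, and keep $h$ constant afterwards. Let $\bar x=(2\varepsilon/L,0)$ and $\sigma=1/2$. Suppose that $L/\sqrt{H\varepsilon}$ and $m_0=\sqrt H\Delta\varepsilon^{-3/2}$ are sufficiently large. The number of iterations needed to reach $\|\nabla f\|\le\varepsilon$ is

- $\Theta(L^{1/2}H^{1/4}\Delta\varepsilon^{-7/4})$ with probability at least $1-e^{-cm_0}$, if $\alpha<3/4$;
- $\Omega(L\Delta\varepsilon^{-2})$ for every point of the starting segment, if $\alpha\ge3/4$.

### 4.3 Curved Ravines

**Example 4.7 (Rosenbrock's function).** Let

$$
f(x)=(1-x_1)^2+\tfrac\Lambda2(x_2-x_1^2)^2,\qquad x^0=(0,2\xi/\Lambda),\qquad H=C_0\Lambda,
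$$

where $C_0$ is a sufficiently large constant. Fix $\varepsilon\in(0,1)$, and let $N$ be the first $k$ with $f(x^k)\le\varepsilon$. As $\Lambda\to\infty$:

- if $\alpha<3/4$ and $\xi$ is uniform on $[-1,1]$, then $N=\Theta(\Lambda^{3/4})$ with probability at least $1-e^{-c\sqrt\Lambda}$;
- if $\alpha>3/4$ and $\xi\in[-1,1]\setminus\{0\}$ is fixed, then $N=\Theta(\Lambda)$.

Here the constants may also depend on $\varepsilon$ and $C_0$. In the second case they, and $C_0$, may depend on $\xi$.

**Remark 4.8 (Scope).** Exceptional starting points are unavoidable. In the model of Section 3, the value $|u|=\sqrt{\omega/(2-\omega)}$ is preserved and gives $t=2/\lambda$ forever. We make no claim about several stiff eigenvalues or about the backtracking update of $H$.

## A Auxiliary results

In Appendices A and B, $\omega<1$ and $\eta$ is sufficiently small.

Direct expansion gives

$$
1+T(u)^2=\frac{(1+u^2)(\rho^2u^2+\omega^2)}{u^2}\asymp(|u|+|u|^{-1})^2. \tag{5}
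$$

Hence $\theta\mapsto\arctan T(\tan\theta)$ extends to a smooth diffeomorphism from $[0,\pi/2]$ onto $[-\pi/2,\pi/2]$, with derivative

$$
\frac{\rho\sin^2\theta+\omega\cos^2\theta}{\rho^2\sin^2\theta+\omega^2\cos^2\theta}\ge\frac1{\max\{\rho,\omega\}}>1.
$$

Let $\psi$ be its inverse. It is a contraction, and $\log\psi'$ is Lipschitz. Moreover,

$$
\psi(-\pi/2)=0,\qquad\psi(0)=\arctan z,\qquad\psi(\pi/2)=\pi/2,\qquad\psi'(\pi/2)=\rho.
$$

Put $Y=(0,\arctan z)$ and $\phi_n(\theta)=\psi(-\psi^{n-1}(\theta))$ for $n\ge1$, where the exponent denotes iteration. Up to endpoints, the intervals $\psi^{n-1}(Y)$ partition $(0,\pi/2)$, so the intervals $\phi_n(Y)$ partition $Y$. Therefore

$$
\mathbb Q[n_1,\dots,n_J]=|\phi_{n_1}\circ\dots\circ\phi_{n_J}(Y)|\,/\,|Y|
$$

defines a probability law on sequences of positive integers.

**Lemma A.1 (Distortion).** *Let $e_0,\dots,e_{N-1}$ be the concatenation of sign blocks $(-,+,\dots,+)$ of lengths $n_1,\dots,n_J$. If $\theta_0,\dots,\theta_N\in[0,\pi/2]$ satisfy $\sum_i|\theta_i-\psi(e_i\theta_{i+1})|\le1$, then*

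$$
\prod_{i<N}\psi'(e_i\theta_{i+1})\asymp\mathbb Q[n_1,\dots,n_J].
$$

*Moreover, $\mathbb Q[n_{J+1}=n\mid n_1,\dots,n_J]\asymp\rho^n$.*

*Proof.* Choose any $\tilde\theta_N\in Y$ and set $\tilde\theta_i=\psi(e_i\tilde\theta_{i+1})$. Since $\psi$ is a contraction, $\sum_i|\theta_i-\tilde\theta_i|\le C$. Since $\log\psi'$ is Lipschitz, the products along the two sequences are comparable. Integrating over $\tilde\theta_N\in Y$ gives the first claim.

The first claim implies $\mathbb Q[n_1,\dots,n_J,n]\asymp\mathbb Q[n_1,\dots,n_J]\,\mathbb Q[n]$. Applied to the exact orbit ending at $\pi/2$, it gives $\mathbb Q[n]\asymp\rho^n$. ∎

**Lemma A.2 (Waiting time).** *For small $\delta>0$, let $\mathcal J$ be the first $J$ with $\sum_{j\le J}\delta^2\rho^{-2n_j}\ge1$, and let $\mathcal N=n_1+\dots+n_{\mathcal J}$. Then*

$$
\mathbb E_{\mathbb Q}\,e^{c\delta\mathcal N}\le C,\qquad \mathbb Q(\mathcal J\le\gamma/\delta)\le C\gamma\quad\text{for all }\gamma>0.
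$$

*Proof.* Let $n_*$ be the least $n$ with $\rho^n\le\delta$. By Lemma A.1, given any past, the next entry $n$ is at least $n_*$ with probability at least $c_1\delta$. For $c$ small enough, conditionally on the past,

$$
\mathbb E\big[e^{c\delta n}\mathbf 1_{n<n_*}\big]\le1+Cc\delta-c_1\delta\le1-\tfrac12c_1\delta,\qquad \mathbb E\big[e^{c\delta n}\mathbf 1_{n\ge n_*}\big]\le C\delta.
$$

The index $\mathcal J$ comes no later than the first entry that is at least $n_*$. Thus $\mathbb Ee^{c\delta\mathcal N}\le\sum_{J\ge1}(1-c_1\delta/2)^{J-1}C\delta\le C$.

Next, $\mathbb E\min\{1,\delta^2\rho^{-2n_j}\}\le C\delta$. If $\mathcal J\le\gamma/\delta$, the sum of these truncated terms over $j\le\gamma/\delta$ is at least $1$. Markov's inequality gives the second bound. ∎

## B Missing Proofs for Theorem 4.1

### B.1 One step

Let $\hat x$ be both a ravine point and a floor point. The iteration and the definitions are invariant under the rescaling $f(x)\mapsto af(bx)$, $H\mapsto ab^3H$. So we may assume $\lambda(\hat x)=\|q(\hat x)\|=1$. Put $\delta=H^{1/4}$ and $\nu=\sqrt\eta$. Then $\delta\asymp\delta(\hat x)$ and $\delta\le\nu$.

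The *chart* at $\hat x$ is the ball $B$ of radius $\eta^{-1/4}\delta^{-2}$ around $\hat x$, with this normalization. We write $\frac12B$ and $\frac14B$ for the smaller concentric balls.

On $B$ we have $\|\nabla^3f\|\le\eta\delta^4$, so $\|A-A(\hat x)\|\le\eta^{3/4}\delta^2$. Hence $\lambda$ is separated from the other eigenvalues by at least $1/2$, the vector $v$ can be chosen $C^1$, and

$$
\|A\Pi\|\le C\eta^{3/4}\delta^2,\qquad\|g\|\le C\eta^{-1/4}\delta^{-2}.
$$

For a tangent vector $dx$, let $dX$ denote the corresponding differential of a quantity $X$, and put $\zeta=\delta^2\|dx\|$. First-order eigenvalue perturbation and the identity $dq=\Pi A\,dx+(d\Pi)g$ give

$$
\|dA\|+|d\lambda|+\|dv\|\le C\eta\delta^2\zeta,\qquad\|dq\|\le C\eta^{3/4}\zeta. \tag{6}
$$

Integrating along radii shows that $\|q\|=1+\mathcal O(\nu)$ on $B$.

Set $\mu=|du|/(|u|+\delta)$. Call $dx$ *admissible* if $\zeta\le\eta^{-1/4}\mu$. Write $X=\mathcal O_1(Z)$ if $\|X\|\le CZ$ and $\|dX\|\le CZ\mu$ for every admissible $dx$. This notation respects sums and products. By (6),

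$$
\lambda=1+\mathcal O_1(\nu\delta^2),\qquad A\Pi=\mathcal O_1(\nu\delta^2),\qquad q=q(\hat x)+\mathcal O_1(\nu). \tag{7}
$$

**Lemma B.1.** *Let $x\in\frac12B$ with $|u|\le2/\delta$, and put $W=\delta^2\|x^+-x\|$.*

*(a) The step is capped if $|u|\le(\sqrt\omega-C\nu)\delta$, and uncapped if $|u|\ge(\sqrt\omega+C\nu)\delta$. On a curve of such points with nonzero admissible tangents and $u\ne0$, the capped points form an initial segment in the order of increasing $|u|$.*

*(b) $W\le C$, and $\zeta^+\le\zeta+CW\mu$ for admissible $dx$.*

*(c) For a capped step, $W\asymp1$ and $u^+=-\delta^{-2}u+\mathcal O_1(\nu/\delta)$.*

*(d) For an uncapped step, $W\asymp\delta^2(u^{-2}+|u|)$ and $u^+=T(u)+\mathcal O_1\big(\nu W(|u|+|u|^{-1})\big)$.*

On the boundary of the capped region, the differentials refer to either of the two formulas for $t$.

*Proof.* We have

$$
\kappa=\lambda\,\frac{u^2+m}{1+u^2},\qquad m=\frac{\langle q,Aq\rangle}{\lambda\|q\|^2}=\mathcal O_1(\nu\delta^2).
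$$

The step is capped exactly when

$$
|u^2+m|\le\omega\delta^2\lambda^{-1}\|q\|^{1/2}(1+u^2)^{5/4}.
$$

The absolute value can be dropped, because $|m|\le C\nu\delta^2$. For $\delta\le|u|\le1$ the inequality fails, since $\omega<1$ and $\delta^2(1+u^2)^{5/4}\le(1+C\delta^2)u^2$. For $1\le|u|\le2/\delta$ it fails, since its right side is at most $C\delta^{3/2}u^2$.

For $|u|\le\delta$, the difference of the two sides is $u^2-\omega\delta^2+\mathcal O_1(\nu\delta^2)$. Its zeros satisfy $|u|=(\sqrt\omega+\mathcal O(\nu))\delta$. At a zero, its derivative with respect to $|u|$ along an admissible curve is $2|u|+\mathcal O(\nu\delta)>0$. This proves (a).

In the capped and uncapped cases respectively,

$$
t\lambda=\delta^{-2}\big(1+\mathcal O_1(\nu)\big),\qquad t\lambda=\omega(1+u^{-2})\big(1+\mathcal O_1(\nu\delta^2u^{-2})\big). \tag{8}
$$

Also $g=\|q\|uv+q=\mathcal O_1(1+|u|)$ and $\|g\|\asymp1+|u|$. These facts give the stated sizes of $W$. They also show that the displacement $s=-tg$ satisfies $s=\mathcal O_1(\|s\|)$ and $\|g\|\le C\|s\|$. This proves (b), and the step stays in $B$.

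Apply (6) at the points $x+rs$, $0\le r\le1$. The values of $A$, $v$ and $\Pi$ there differ from those at $x$ by $\mathcal O_1(\nu\delta^2)$. Hence

$$
g^+=g+\int_0^1A(x+rs)\,s\,dr=g+As+\mathcal O_1(\nu W)=\mathcal O_1(\|s\|).
$$

In particular, replacing $v^+,\Pi^+$ by $v,\Pi$ changes the projections of $g^+$ by $\mathcal O_1(\nu W)$. Since $A\Pi s=\mathcal O_1(\nu W)$ by (7), we obtain

$$
p^+=(1-t\lambda)p+\mathcal O_1(\nu W),\qquad q^+=q+\mathcal O_1(\nu W).
$$

Therefore $u^+=(1-t\lambda)u\,(1+\mathcal O_1(\nu W))+\mathcal O_1(\nu W)$. Substituting (8) gives (c) and (d). In the uncapped case we use $\delta^2u^{-2}\le CW$. ∎

Call $x$ a *crossing point* if its step is capped or $uu^+\le0$. Lemma B.1 has three consequences.

First, crossing points satisfy $|u|\le2z$ and $|u^+|\le1/\delta$. In particular they are floor points. All other points satisfy $|u|\ge z/2$.

Second, for admissible tangents,

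$$
\frac{du^+}{du}=\begin{cases}-\delta^{-2}(1+\mathcal O(\nu))&\text{if the step is capped},\\ (\rho+\omega u^{-2})(1+\mathcal O(\nu W))&\text{otherwise}.\end{cases} \tag{9}
$$

Third, put $\theta=\arctan|u|$. Let $e=-1$ at crossing points and $e=+1$ elsewhere. For an uncapped step, (5), (9) and part (d) give

$$
\theta=\psi(e\theta^+)+\mathcal O(\nu W),\qquad\left|\frac{d\theta}{d\theta^+}\right|=\psi'(e\theta^+)\big(1+\mathcal O(\nu W)\big). \tag{10}
$$

### B.2 One round

A *round* is the part of a trajectory from one crossing point to the next. Its length $n$ is its number of steps. It is *capped* if its first step is capped. Subscripts $0,\dots,n$ refer to the points of the round.

A *$K$-arc* is a $C^1$ curve of crossing points with $0<|u|\le2z$, parametrized by $\theta$ over an interval, on which $\zeta\le K|d\theta|$.

**Lemma B.2.** *There is $K=K(\alpha)\geq2$ with the following property. Up to finitely many points, a $K$-arc in $\frac14B$ splits into subarcs on which the type and the length $n$ of the round are constant. For each $n$ there is at most one uncapped subarc and there are at most two capped ones. The round maps each subarc diffeomorphically onto a $(K-1)$-arc. Moreover,*

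$$
\rho^{-n}\le C/\delta,\qquad\sum_{i<n}W_i\le CW_0,\qquad f(x_0)-f(x_n)\asymp\delta^{-2}W_0.
$$

*For uncapped rounds, $W_0\asymp\delta^2\rho^{-2n}$. For capped rounds, $W_0\asymp1$ and $|d\theta_0/d\theta_n|\asymp\delta^2\rho^{-n}$.*

*Proof.* The constants $C$ below do not depend on $K$, and $\eta$ is chosen after $K$.

**Values.** Write $w_i=|u_i|$, so that $w_1\le1/\delta$. For $1\le i<n$ we have $w_i\ge z/2$, $W_i\asymp\delta^2w_i$, and

$$
w_{i+1}+\omega/w_i=\rho w_i\big(1+\mathcal O(\nu W_i)\big). \tag{11}
$$

Thus $w_i$ decays geometrically. By induction, the round is finite, stays in $\frac12B$, and satisfies

$$
\sum_{1\le i<n}W_i\le C\delta^2w_1,\qquad\sum_{1\le i<n}w_i^{-2}\le C. \tag{12}
$$

If $n\ge2$, then $w_{n-1}\asymp1$, because $w_n\le2z$. For $1\le i\le n-2$, equation (11) reads

$$
\frac{\rho w_i}{w_{i+1}}=\Big(1+\frac{\omega}{w_iw_{i+1}}\Big)\big(1+\mathcal O(\nu W_i)\big).
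$$

Multiplying these identities and using (12) gives $w_i\asymp\rho^{i-n}$ for $1\le i<n$. So in all cases $\rho^{-n}\asymp1+w_1\le C/\delta$.

For an uncapped round, (5) and Lemma B.1(d) give $1+w_1\asymp1/w_0$. Hence $w_0\asymp\rho^n$ and $W_0\asymp\delta^2\rho^{-2n}$. For both types we obtain $\delta^2(1+w_1)^2\le CW_0$, which together with (12) bounds $\sum W_i$.

By (2), the first step lowers $f$ by an amount of order $\delta^{-2}W_0$. The remaining steps lower it by at most $C\sum_{1\le i<n}w_i^2\le C\delta^{-2}W_0$.

**Tangents.** The initial tangent is admissible, since $\zeta_0\le K|d\theta_0|\le CK\mu_0$. Put $R=\rho^n|du_1|$. By (9),

$$
\mu_0\asymp w_0|du_1|\asymp R\ \text{ (uncapped)},\qquad\mu_0\asymp\delta|du_1|\le CR\ \text{ (capped)}.
$$

Let $1\le i\le n$, and suppose the tangents before time $i$ are admissible. Then (9) and (12) give $|du_i|\asymp\rho^i|du_1|$, and Lemma B.1(b) gives $\zeta_i\le\zeta_0+CR$. If $i<n$, then $\mu_i\asymp R$, so $\zeta_i\le CK\mu_i$. Thus the tangent at time $i$ is admissible too.

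At time $n$ we obtain $|d\theta_n|\asymp|du_n|\asymp R$, and therefore

$$
\zeta_n\le K|d\theta_0|+C|d\theta_n|.
$$

For a capped round, $|d\theta_0/d\theta_n|\asymp\delta^2\rho^{-n}\le C\delta$. For an uncapped round, (10) gives $|d\theta_0/d\theta_n|\le\vartheta$, where $\vartheta=(1+\max\{\rho,\omega\})/2<1$. In both cases $\zeta_n\le(K\vartheta+C)|d\theta_n|$. Taking $K\ge(C+1)/(1-\vartheta)$ gives $\zeta_n\le(K-1)|d\theta_n|$.

**Subarcs.** By Lemma B.1(a), the capped and uncapped parts of the arc are intervals. By (9), $u_1$ is strictly monotone on each. On the uncapped part, $u_1$ has the sign opposite to $u_0$, except possibly at an endpoint. We split the capped part according to the sign of $u_1$.

Now take an interval of points whose round has not ended before time $i\ge1$, and on which $u_i$ is monotone and of constant sign. All its tangents at time $i$ are admissible. The points uncapped at time $i$ form a terminal segment in the order of $|u_i|$. On that segment, $\operatorname{sign}(u_i)\,u_{i+1}$ increases with $|u_i|$ by (9). Hence the points whose round continues form a terminal segment, and those with $n=i$ form the complementary interval. Induction on $i$ completes the proof. ∎

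### B.3 One epoch

Take a $K$-arc through the center $\hat x$ of the chart, and apply Lemma B.2 repeatedly. Let $n_1,n_2,\dots$ be the lengths of the rounds. The *epoch* ends after the first round $J$ that is capped or satisfies $\sum_{j\le J}\delta^2\rho^{-2n_j}\ge1$.

By Lemma B.2, the rounds before the last one have $\sum W\le C$, and so does the last. The stopping rule ensures that the first steps of the rounds have $\sum W\ge c$. Thus, over an epoch,

$$
\sum W\asymp1,\qquad\text{the decrease of }f\text{ is }\asymp\delta^{-2}. \tag{13}
$$

All points stay within $C(K+1)\delta^{-2}$ of $\hat x$. They therefore lie in $\frac14B$, which justifies each application of the lemma.

The arc splits into finitely many pieces, indexed by $a$. Let $N_a$ be the number of steps of the epoch on piece $a$, and let $P_a$ be the supremum of $|d\theta_{\rm start}/d\theta_{\rm end}|$ over that piece.

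**Lemma B.3.** *We have $\sum_aP_ae^{c\delta N_a}\le C$, and $\sum_aP_ae^{-b\delta N_a}\le C/b$ for every $b>0$.*

*Proof.* Call $(n_1,\dots,n_J)$ a *stopped word* if $\mathcal J=J$ in Lemma A.2. By (10) and (13), Lemma A.1 applies to any run of uncapped rounds in the epoch, and the factors $1+\mathcal O(\nu W)$ in (10) have a bounded product.

A piece without a capped round is determined by its stopped word. It satisfies $P_a\le C\,\mathbb Q[n_1,\dots,n_J]$ and $N_a=\mathcal N$.

Now consider all pieces that end with a capped round after a given uncapped prefix $n_1,\dots,n_{J-1}$. By Lemma B.2, their weights $P_a$ sum to at most

$$
C\,\mathbb Q[n_1,\dots,n_{J-1}]\sum_{n:\ \rho^{-n}\le C/\delta}\delta^2\rho^{-n}\le C\delta\,\mathbb Q[n_1,\dots,n_{J-1}]\le C\,\mathbb Q[n_1,\dots,n_{J-1},n_*],
$$

where $n_*$ is as in the proof of Lemma A.2. The word on the right is stopped, and we assign these pieces to it.

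In both cases $\mathcal J\le N_a\le\mathcal N+C$ for the assigned word. Lemma A.2 now gives the first inequality, as well as $\sum_{\delta N_a\le\gamma}P_a\le C\gamma$. Integrating the latter against $be^{-b\gamma}d\gamma$ gives the second. ∎

### B.4 Proof of Theorem 4.1

**Start.** Use the chart at $\bar x$. On the starting segment, (6) and $dp=\lambda\langle v,dx\rangle+\langle g,dv\rangle$ give

$$
|u|\le C,\qquad|du/d\xi|\asymp1,\qquad\zeta\le C\delta^2|du|.
$$

Let $k_0$ be the first time at which the trajectory is at a crossing point. By (11), $k_0\le C$. Each earlier step has $W\le C\delta^2$ and $|du^+/du|\asymp1$.

Split the segment according to the sign of $u$ and the value of $k_0$, as in the last part of the proof of Lemma B.2. This gives at most $C$ intervals, each mapped onto a $(K-1)$-arc with $|d\xi/d\theta|\le C$. So on each of these arcs, $x^{k_0}$ has density at most $C/\sigma$ with respect to $d\theta$.

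**Continuation.** If one of the current arcs contains a ravine point, choose such a point as the center of a new chart and run an epoch. Otherwise stop on that arc.

The normalization of $\zeta$ changes between consecutive charts by a factor $1+\mathcal O(\nu)$, because $\|q\|$ does. So a $(K-1)$-arc in the old chart is a $K$-arc in the new one. The points discarded in all the splittings form a countable set.

Let $k_1,k_2,\dots$ be the end times of the epochs, cut off at the first $j$ for which $x^{k_j}$ is not a ravine point. Each $x^{k_j}$ is a crossing point, hence a floor point. In the chart of the epoch that it starts, $\|g\|\asymp1$ and $\delta(x^{k_j})\asymp\delta$. Monotonicity follows from (2), and statement (i) is (13).

**Durations.** Let $S_M$ be the sum of $\delta N_a$ over the first $M$ epochs, each with the $\delta$ of its own chart. It is comparable to the sum in (ii).

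The points of an initial arc that follow pieces $a_1,\dots,a_M$ form an interval of $\theta$-length at most $\frac\pi2P_{a_1}\cdots P_{a_M}$. Apply Lemma B.3 to sum over $a_M$, then over $a_{M-1}$, and so on. With $b$ a large constant, this gives

$$
\mathbb E\big[e^{cS_M};\,k_M\text{ defined}\big]\le\frac{C^{M+1}}\sigma,\qquad\mathbb E\big[e^{-bS_M};\,k_M\text{ defined}\big]\le\frac C\sigma e^{-2M}.
$$

By Markov's inequality, for suitable $c'$ and $C'$, each of the events

$$
S_M>C'(M+\ell),\qquad S_M<c'M-C'\ell
$$

has probability at most $\frac\beta2e^{-M}$. A union bound over $M\ge1$ proves (ii). ∎

## C Missing Proofs for the Rates and Examples

**Proof of Corollary 4.3.** While $\|\nabla f(x^{k_j})\|>\varepsilon$, the point $x^{k_j}$ is a ravine point, and its epoch lowers $f$ by at least $c\varepsilon^{3/2}/\sqrt H$. So the first $M$ with $\|\nabla f(x^{k_M})\|\le\varepsilon$ satisfies $M\le C\sqrt H\Delta\varepsilon^{-3/2}$. For $j<M$ we have $\delta(x^{k_j})\ge(H\varepsilon)^{1/4}L^{-1/2}$. Theorem 4.1(ii) then bounds $k_M-k_0$ as claimed. The term $k_0\le C$ is absorbed, since $(H\varepsilon)^{1/4}L^{-1/2}\le\delta(\bar x)\le1$. ∎

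**Proof of Corollary 4.4.** Put $r_j=f(x^{k_j})-f_\star$. Convexity gives $\|\nabla f(x^{k_j})\|\ge r_j/D$. While $r_j>\varepsilon$, Theorem 4.1(i) therefore yields

$$
r_{j+1}^{-1/2}-r_j^{-1/2}\ge\frac{r_j-r_{j+1}}{2r_j^{3/2}}\ge\frac c{\sqrt{HD^3}}.
$$

So $1+C\sqrt{HD^3/\varepsilon}$ epochs suffice. Each has $\delta(x^{k_j})\ge(H\varepsilon/D)^{1/4}L^{-1/2}$, and we conclude as before. ∎

**Proof of Proposition 4.5.** For $1<\omega<4/3$, we have $|T(u)|=F(|u|)$, where

$$
F(w)=(\omega-1)w+\omega/w\ge2\sqrt{\omega(\omega-1)}.
$$

Choose $a_0\in(0,a]$ strictly below this minimum. On $I=[a_0,3/a_0]$ we have $F\le7/(3a_0)$, so $F$ maps $I$ into its interior.

At a ravine point with $|u|\in I$, the step is uncapped for small $\eta$. Center a chart at that point. The derivation of Lemma B.1(d) does not use $\omega<1$. With constants now depending on $I$, it gives $|u^+|=F(|u|)+\mathcal O(\nu)$ and $t\lambda\le C$. So $|u^+|\in I$, and the claim follows by induction.

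For $\omega=1$ in the model, $u^+=-1/u$ exactly, so $|u|$ stays in $[a,1/a]$. ∎

**Proof of Example 4.6.** Choose the transition so that $|h''|\le C\varepsilon^2/\Delta$ and $|h'''|\le C\varepsilon^3/\Delta^2$. These bounds equal $C\sqrt{H\varepsilon}/m_0$ and $CH/m_0^2$.

Let $\alpha<3/4$. Floor points have $\|g\|\le C\varepsilon$, so those with $\|g\|>\varepsilon$ are ravine points. Take $\ell$ to be a small multiple of $m_0$. Corollary 4.3 gives the upper bound.

To reach $\|g\|\le\varepsilon$, the method must pass $x_2=\Delta/(8\varepsilon)$ and lower $f$ by at least $\Delta/8$. By Theorem 4.1(i), it first completes at least $cm_0$ epochs. Each has $\delta\asymp(H\varepsilon)^{1/4}L^{-1/2}$, so Theorem 4.1(ii) gives the lower bound.

For $\alpha\ge3/4$, the initial $|u|$ lies in $[1/4,2]$. While $h$ is linear, the iteration is that of the model. By Proposition 4.5, each step advances $x_2$ by at most $C\varepsilon/L$. Hence at least $cL\Delta\varepsilon^{-2}$ steps are needed. ∎

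**Proof of Example 4.7.** Put $r=x_2-x_1^2$. The set $\{f\le2\}$ is bounded uniformly for $\Lambda\geq1$. On it, $|r|\le2\Lambda^{-1/2}$, $\|\nabla r\|\asymp1$, and

$$
A=\Lambda\,\nabla r\,\nabla r^\top+\mathcal O(1+\Lambda|r|).
$$

Thus $\lambda\asymp\Lambda$ and $v=\pm\nabla r/\|\nabla r\|+\mathcal O(\Lambda^{-1/2})$. Since $g=\Lambda r\nabla r+\mathcal O(1)$, it follows that $\|q\|=\mathcal O(1)$.

Consider a point of this set with $|u|=\mathcal O(1)$ and $f>\varepsilon$. Then $\Lambda r=\partial_2f=\mathcal O(1)$, so the second eigenvalue is $\mathcal O(1)$. Also $(1-x_1)^2\ge\varepsilon/2$ for large $\Lambda$. The identity $\langle g,(1,2x_1)\rangle=-2(1-x_1)$ then gives $\|g\|\asymp1$.

On a fixed neighborhood of $\{f\le2\}$ we have $\|\nabla^3f\|\le C\Lambda\le\eta H$. So for large $\Lambda$ every such point is a ravine point, with $\delta\asymp\Lambda^{-1/4}$.

For $\alpha<3/4$, Assumption 2.3 holds with $\bar x=0$ and $\sigma=1$. Each epoch lowers $f$ by an amount of order $\Lambda^{-1/2}$, so reaching $f\le\varepsilon$ takes $\Theta(\sqrt\Lambda)$ epochs. Theorem 4.1(ii), with $\ell$ a small multiple of $\sqrt\Lambda$, gives $N=\Theta(\Lambda^{3/4})$.

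For $\alpha>3/4$, we have $|u(x^0)|=|\xi|$. Proposition 4.5 and (2) show inductively that every step before time $N$ lowers $f$ by an amount of order $1/\Lambda$. Hence $N=\Theta(\Lambda)$. ∎
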